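# Granularity without a Bottleneck: Separating Mixtures of Wide ReLU Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixture-of-experts (MoE) layers increasingly activate many small experts in place of a few large ones. Boix-Adsera and Rigollet proved that this gives ReLU experts an exponential gain in expressivity, provided that the number of active neurons is below the input dimension $d$. They asked whether the gain survives with $2d$ active neurons. We prove that it does, and that a layer with independent Gaussian weights already exhibits it. More generally, we bound the number of routing configurations needed to approximate a top-$k$ layer in terms of the ratio of its total width to the approximator's active width. The bound allows arbitrary measurable routers, softmax gates and unbounded weights. Its exponent and its requirement on the dimension are essentially optimal.

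## 1 Introduction

Much of the recent growth of language models rests on *conditional computation*: a model stores many parameters but uses few of them on any one input. In an MoE layer [Shazeer et al., 2017], a router selects $k$ out of $m$ experts, each of width $w$. How should a fixed budget of $kw$ active neurons be divided?

Experiments favour a large *granularity* $k$ [Dai et al., 2024; Krajewski et al., 2024]. Boix-Adsera and Rigollet [2025, Theorem 3.6] gave a theoretical explanation, which is the closest work to ours. Suppose that inputs in $\mathbb R^d$ are Gaussian or uniform on the ball, and that

$$d\ge Ck\log^2 m,\qquad m\ge Ck,\qquad w\ge C\log m,\qquad kw=k'w'\le 0.99d .$$

They construct a ReLU layer that is at constant relative distance from every layer with parameters $(m',k',w')$ satisfying $\binom{m'}{k'}<c\binom mk^{0.99}$.

However, their argument needs the bottleneck $kw<d$. On each routing cell the approximator then sees only a proper subspace of the input, and so misses directions that the target uses. Without the bottleneck, no direction need be missed. They single out this hypothesis as the most interesting one to relax, and pose the case $kw=k'w'=2d$ as an open problem. It is also a regime used in practice: the routed experts of DeepSeek-V3 have $kw\approx2.3d$ [DeepSeek-AI, 2024].

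We replace the count of input directions by a count of the independent output values that a single cell must fit. With this approach, we:

I. *Separate* fine from coarse granularity at $kw=k'w'=2d$ and far beyond it, answering the open problem. (Section 2.3, proofs in Appendix A)

II. *Quantify* how far extra active width can replace routing, with nearly matching upper bounds. (Sections 2.2 and 2.3)

III. *Generalise* to arbitrary routers and to any expert class of bounded pseudo-dimension. (Section 3, proofs in Appendix B)

Several ingredients have a history. Approximation lower bounds by counting sign patterns go back to Warren [1968]; see also Maiorov and Ratsaby [1999]. The random router and its second-moment analysis follow Boix-Adsera and Rigollet, although we estimate the moment differently. The rounding step in Appendix B.4 is a form of Maurey's empirical method [Pisier, 1981].

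## 2 The cost of coarse routing

### 2.1 A primer on MoE layers

Let $\sigma(t)=\max(t,0)$, applied entrywise. An *$(m,k,w,d)$-MoE* is a map

$$f(x)=\sum_{j\in S(x)}A_j\,\sigma(B_jx),\qquad A_j\in\mathbb R^{d\times w},\quad B_j\in\mathbb R^{w\times d}.$$

Here $S(x)$ indexes the $k$ largest of the scores $\langle r_j,x\rangle$, for distinct routing vectors $r_1,\dots,r_m\in\mathbb R^d$.

Throughout, $x$ has any rotation-invariant law $\mu$ with $0<\mathbb E\|x\|^2<\infty$, and

$$\operatorname{err}(f,g):=\frac{\mathbb E\|f(x)-g(x)\|^2}{\mathbb E\|f(x)\|^2}.$$

Ties at nonzero $x$ have probability zero and are ignored. Logarithms are natural.

### 2.2 MoE layers are branching models

> **Definition 2.1 (Branching models).** Let $\mathcal G$ be a class of Borel maps $\mathbb R^d\to\mathbb R^d$. A *$p$-branch model over $\mathcal G$* is a map $x\mapsto g_{\iota(x)}(x)$, where $g_1,\dots,g_p\in\mathcal G$ and $\iota:\mathbb R^d\to\{1,\dots,p\}$ is any Borel function.
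>
> For $d\ge4$, the class $\mathcal R_N$ of *gated ReLU networks* consists of the maps
> $$g(x)=\sum_{i=1}^N\gamma_{j(i)}(x)\,a_i\,\sigma(\langle v_i,x\rangle+\beta_i),$$
> where $a_i,v_i\in\mathbb R^d$, $\beta_i\in\mathbb R$, $j(i)\in\{1,\dots,\lfloor d/4\rfloor\}$, and the gates $\gamma_j$ are arbitrary real Borel functions.

Taking all gates equal to one, an $(m',k',w',d)$-MoE is a $\binom{m'}{k'}$-branch model over $\mathcal R_{k'w'}$. If $k'\le d/4$, so is its softmax-weighted variant.

We first record what branching models can achieve. Part (i) below is the fact that a $k^{\text{th}}$-order power diagram is an ordinary power diagram; see Aurenhammer [1987] and, for TopK layers, Budd et al. [2025].

> **Proposition 2.2.** Let $f$ be an $(m,k,w,d)$-MoE with $d\ge4$.
>
> (i) Almost everywhere, $f$ equals a top-1 MoE with at most $\binom mk$ experts of width $kw$.
>
> (ii) Suppose that $\Lambda$ divides $m$ and $\Lambda k\le\min(m,d/4)$, and put $N=\Lambda kw$. Then $f$ is a model over $\mathcal R_N$ with at most $(emw/N)^k$ branches.
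>
> (iii) For $\varepsilon\in(0,1)$, some model $g$ over $\mathcal R_1$ with at most $(3/\varepsilon)^d$ branches has $\|f(x)-g(x)\|\le\varepsilon\|f(x)\|$ for all $x$.

### 2.3 Wide experts do not replace fine routing

> **Theorem 2.3.** For every $\eta\in(0,1)$ there are $c,C>0$, depending only on $\eta$, such that the following holds. Let
> $$m\ge2k,\qquad d\ge Ck\log(em/k),\qquad N\ge kw,\qquad \ell:=\log(e+N/d).$$
>
> (a) If $w\ge4$, there is an $(m,k,w,d)$-MoE $f$ such that $\operatorname{err}(f,g)\ge c$ for every $p$-branch model $g$ over $\mathcal R_N$ with
> $$p\le\left[c\,\frac{mw}{N\ell}\Big(\frac km\Big)^{\eta}\right]^k. \tag{2.1}$$
>
> (b) If $kw\ge d$, let all entries of the $r_j,A_j,B_j$ be independent standard Gaussians. With probability at least $0.9$, the resulting MoE has the same property, with $mw$ replaced by $md/k$ in (2.1).

> **Corollary 2.4.** There are universal $c,C>0$ such that the following holds. Let
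> $$w\ge4,\qquad d\ge Ck\log(em/k),\qquad m\ge Ck\,[\log(e+kw/d)]^{200}.$$
> Then there is an $(m,k,w,d)$-MoE $f$ such that $\operatorname{err}(f,f')\ge c$ for every $(m',k',w',d)$-MoE $f'$ with
> $$k'w'\le kw\qquad\text{and}\qquad\binom{m'}{k'}\le\binom mk^{0.99}.$$
> When $kw=2d$, the condition on $m$ says only that $m/k$ exceeds a universal constant, and a Gaussian MoE has this property with probability at least $0.9$.

Corollary 2.4 answers the question of Boix-Adsera and Rigollet, under weaker assumptions on $d$, $w$ and $\mu$ than theirs.

> **Note 2.5.** Proposition 2.2 shows how little room is left in these bounds.
>
> - The exponent $0.99$ can be replaced by any number below $1$, with adjusted constants and power of the logarithm. By (i), it cannot be replaced by $1$.
> - In the range covered by (ii), the base of (2.1) is optimal up to a factor $O(\ell\,(m/k)^\eta)$.
> - By (iii), a lower bound of $(m/k)^{\Omega(k)}$ branches at constant error requires $d=\Omega(k\log(m/k))$ for these models.

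## 3 Spread features and limited classes

### 3.1 A general obstruction to approximation

We will write the target as $f(x)=\|x\|A\Phi(\hat x)$, where $\hat x=x/\|x\|$, the map $\Phi$ collects features of the active experts, and $A$ is Gaussian. Linearly independent feature vectors then contribute fresh randomness to the outputs. We show that some branch has to serve many such vectors, while no branch can fit that much randomness. Let $\omega$ be the uniform probability measure on $\mathbb S^{d-1}$.

> **Definition 3.1 (Spread features).** A Borel map $\Phi:\mathbb S^{d-1}\to\mathbb R^M$ is *$(L,q,a)$-spread* if $\int\|\Phi\|^2d\omega\le1$ and there is a Borel set $\mathcal X$ with the following properties: $\omega(\mathcal X)\ge1/2$, $\|\Phi\|\le1$ on $\mathcal X$, and
> $$\omega\{u\in\mathcal X:\operatorname{dist}(\Phi(u),U)<a\}\le q$$
> for every subspace $U\subseteq\mathbb R^M$ of dimension at most $L$.

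> **Definition 3.2 (Limited classes).** A class $\mathcal G$ is *separable* if it has a countable subclass that is dense in it on every finite set of inputs.
>
> A separable class is *$L$-limited* if the following holds for all $Q\ge1$. Given any inputs $x_1,\dots,x_L$, and any $Q$ thresholds for each of the $dL$ output coordinates, the $QdL$ tests "$g(x_i)_j>\text{threshold}$" have at most $(100Q)^{dL/2}$ joint outcomes as $g$ ranges over $\mathcal G$.

> **Theorem 3.3.** For every $a\in(0,1]$ there is $c(a)>0$ such that the following holds. Let $d\ge5$, let $\Phi$ be $(L,q,a)$-spread, let $\mathcal G$ be $L$-limited, and let $1\le p\le\min\{1/(8q),e^d\}$. Let $A\in\mathbb R^{d\times M}$ have independent $\mathcal N(0,1/d)$ entries.
>
> With probability at least $0.98$, the map $f(x)=\|x\|A\Phi(\hat x)$ satisfies $\operatorname{err}(f,g)\ge c(a)$ for every $p$-branch model $g$ over $\mathcal G$.

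### 3.2 Networks are limited

The pseudo-dimension of a vector-valued class will mean that of the functions $(x,j)\mapsto g(x)_j$.

> **Lemma 3.4.**
>
> (i) The class $\mathcal R_N$ is $L$-limited for $L=2\lceil20N\log(e+N/d)\rceil$.
>
> (ii) A separable class of pseudo-dimension at most $W$, where $W\ge1$, is $L$-limited for $L=\lceil2W/d\rceil$.

### 3.3 MoE features are spread

We use two random feature maps. In both, the routing vectors are independent standard Gaussian vectors.

**Gaussian features.** Take independent standard Gaussian matrices $B_j\in\mathbb R^{w\times d}$, and put

$$z(u)=\big(\mathbf 1\{j\in S(u)\}\,\sigma(B_ju)\big)_{j\le m}\in\mathbb R^{mw}.$$

**Hat features.** Let $n=\lfloor w/4\rfloor$ and $\alpha=\pi/(2n)$. For $i$ modulo $2n$, let $e_i$ be a unit normal to the line in $\mathbb R^2$ at angle $i\alpha$. For $l=1,\dots,n$, define

$$h_l(v)=\frac{|\langle e_{2l-1},v\rangle|+|\langle e_{2l+1},v\rangle|-2\cos\alpha\,|\langle e_{2l},v\rangle|}{2\sin\alpha}.$$

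Let $\varphi\in[0,\pi/2]$ be the angle between $v$ and the line at angle $2l\alpha$. The addition formula for the sine gives

$$h_l(v)=\|v\|\,\frac{\sin(\alpha-\varphi)}{\sin\alpha}\,\mathbf 1\{\varphi\le\alpha\}. \tag{3.1}$$

So the $h_l$ are supported on $n$ congruent double wedges which tile the plane. Take independent standard Gaussian matrices $G_j\in\mathbb R^{2\times d}$, and put

$$z(u)=\big(\mathbf 1\{j\in S(u)\}\,h_l(G_ju)\big)_{j\le m,\ l\le n}\in\mathbb R^{mn}.$$

The features of expert $j$ are linear combinations of the $4n\le w$ neurons $\sigma(\pm\langle e_i,G_ju\rangle)$. Hence, for both feature maps, $x\mapsto\|x\|Az(\hat x)$ is an $(m,k,w,d)$-MoE for every matrix $A$.

> **Theorem 3.5.** For every $\eta\in(0,1)$ there are $a\in(0,1]$ and $C\ge1$ such that the following holds. Let $m\ge2k$, $d\ge Ck\log(em/k)$ and $L\ge kw$. Each statement below holds with probability at least $0.92$.
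>
> (a) If $w\ge4$, the hat features $z/\sqrt{200k}$ are $(L,q,a)$-spread with $q=\big[C\frac{L}{mw}(\frac mk)^\eta\big]^k$.
>
> (b) If $kw\ge d$, the Gaussian features $z/\sqrt{100kw}$ are $(L,q,a)$-spread with $q=\big[C\frac{kL}{md}(\frac mk)^\eta\big]^k$.

> **Corollary 3.6.** Theorem 2.3(a) remains true if $\mathcal R_N$ is replaced by any separable class of pseudo-dimension at most $W$, where $W\ge kwd$, and (2.1) is replaced by
> $$p\le\left[c\,\frac{mwd}{W}\Big(\frac km\Big)^\eta\right]^k.$$

> **Note 3.7.** The experts of the target have $2mwd$ parameters in total. So, up to the loss governed by $\eta$, each active expert is worth $\log(\text{total parameters}/W)$ nats of routing. The depth and activation of the approximating experts enter only through $W$.

## 4 Conclusions and limitations

We have shown that the expressive advantage of fine granularity does not depend on a bottleneck. It persists when the active neurons outnumber the input dimension, and at $kw=2d$ it holds for a typical Gaussian layer. A more powerful router does not remove it.

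Some questions remain. The factor $\ell$ is constant when $N=O(d)$, but it forces $m/k$ to grow polylogarithmically in $kw/d$, and we do not know whether this is necessary. Our constants are not optimised and give no numerical prediction for deployed models. Our targets use ReLU experts with equal gate weights, as in the original problem. Finally, the results concern approximation, and do not say which layers training will find.

## A Proofs in Section 2

**Proof of Proposition 2.2.**

(i) Away from ties, $S(x)$ is the unique $k$-set $S$ maximising $\langle\sum_{j\in S}r_j,x\rangle$. For each $S$ that occurs, use this sum as a routing vector, and concatenate the experts in $S$ into one expert.

(ii) Split the experts into $m/\Lambda$ groups of size $\Lambda$. Make one branch for each choice of $k$ groups, giving each of its $\Lambda k$ experts the gate $\mathbf 1\{j\in S(x)\}$. Route $x$ to a branch whose groups cover $S(x)$. There are $\binom{m/\Lambda}{k}\le(emw/N)^k$ branches.

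(iii) Take an $\varepsilon$-net of $\mathbb S^{d-1}$ with at most $(3/\varepsilon)^d$ points. For each net point $v$, use the branch $\|f(x)\|\,v\,\sigma(1)$. Route $x$ to a net point nearest to the direction of $f(x)$. ∎

**Proof of Theorem 2.3.** Take $L$ from Lemma 3.4(i), so that $kw\le L\le42N\ell$, and take $\Phi$ and $q$ from Theorem 3.5. For small enough $c$, the assumed bound on $p$ gives both $p\le1/(8q)$ and $p\le(m/k)^k\le e^d$.

Theorem 3.3 now applies, with overall success probability at least $0.92\cdot0.98>0.9$. In case (b) the resulting map is a fixed multiple of the standard Gaussian MoE. This does not affect the conclusion, since $\mathcal R_N$ is closed under scaling. ∎

**Proof of Corollary 2.4.** Apply Theorem 2.3 with $N=kw$ and $\eta=1/200$. If $m/k\ge(2e\ell/c)^{200}$, then

$$\binom mk^{0.99}\le\Big(\frac{em}k\Big)^{0.99k}\le\Big[\frac c{2\ell}\Big(\frac mk\Big)^{0.995}\Big]^k .$$

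So (2.1) holds for $p=\binom{m'}{k'}$. When $kw=2d$ we have $md/k=mw/2$, so part (b) applies too. ∎

## B Proofs in Section 3

### B.1 Proof of Theorem 3.3

Put $D=dL$. Choose an integer $Q=Q(a)$ with $15500/(a\sqrt Q)\le e^{-3}$, and let $\varepsilon=1/Q$. Define the probability measure

$$d\nu=\frac{\|x\|^2}{\mathbb E\|x\|^2}\,d\mu .$$

Under $\nu$, the direction $\hat x$ has law $\omega$.

Call a tuple $(x_1,\dots,x_L)$ *fresh* if, for every $i$, the point $\hat x_i$ lies in $\mathcal X$ and $\Phi(\hat x_i)$ is at distance at least $a$ from the span of $\Phi(\hat x_1),\dots,\Phi(\hat x_{i-1})$. For such a tuple, put

$$Y=\big(\sqrt d\,A\Phi(\hat x_i)\big)_{i\le L}\in\mathbb R^D,\qquad \Gamma=\Big\{\big(\sqrt d\,g(x_i)/\|x_i\|\big)_{i\le L}:g\in\mathcal G\Big\}.$$

Call a fresh tuple *fitted* if $\|Y\|\le30\sqrt D$ and $\operatorname{dist}(Y,\Gamma)<\varepsilon\sqrt D$. By separability, this is a Borel condition on $A$ and the tuple.

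**Step 1: a fixed fresh tuple is rarely fitted.** The Gram matrix of the $\Phi(\hat x_i)$ has determinant at least $a^{2L}$. The vector $Y$ consists of $d$ independent centred Gaussian vectors with this covariance, so its density is at most $a^{-D}$.

We next bound the volume of the set of fitted values of $Y$. A ball of radius $r\sqrt D$ in $\mathbb R^D$ has volume at most $(\sqrt{2\pi e}\,r)^D\le(5r)^D$. Hence at most $155^D$ cubes of the unit grid meet the ball of radius $30\sqrt D$.

Fix one such cube, divide it into subcubes of side $\varepsilon$, and let $\pi$ be the nearest-point projection onto the cube. A closed subcube containing $\pi(y)$ is determined by $Q$ threshold tests on each coordinate of $y$. As $\mathcal G$ is $L$-limited, at most $(100Q)^{D/2}$ subcubes cover $\pi(\Gamma)$.

The projection $\pi$ is 1-Lipschitz and fixes the cube. So a fitted value in the cube lies within $2\varepsilon\sqrt D$ of the centre of one of those subcubes. Therefore

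$$\mathbb P_A(\text{fitted})\le a^{-D}\,155^D\,(100Q)^{D/2}\,(10/Q)^D\le e^{-3D}.$$

**Step 2: choosing $A$.** Apply Fubini's theorem and Markov's inequality. With probability at least $1-e^{-D}-0.01\ge0.98$, we have both

$$\nu^{\otimes L}(\text{fitted tuples})\le e^{-2D}\qquad\text{and}\qquad\int\|A\Phi\|^2d\omega\le100. \tag{B.1}$$

Fix such an $A$.

**Step 3: a good approximator fits too many tuples.** Suppose that a $p$-branch model $g$ has $\mathbb E\|f-g\|^2<\frac{\varepsilon^2}8\mathbb E\|x\|^2$. Consider the inputs satisfying

$$\hat x\in\mathcal X,\qquad\|A\Phi(\hat x)\|\le30,\qquad\|f(x)-g(x)\|<\varepsilon\|x\|.$$

By Markov's inequality, they have $\nu$-measure at least $\frac12-\frac19-\frac18\ge\frac14$. So a subset $V$ of them with $\nu(V)\ge1/(4p)$ is routed to a single branch.

Choose $x_1,\dots,x_L\in V$ in turn. At each step, spreadness shows that freshness excludes a set of measure at most $q\le1/(8p)$. The fresh tuples in $V^L$ therefore have measure at least

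$$(8p)^{-L}\ge(8e^d)^{-L}>e^{-2D}.$$

All of them are fitted, by the function on that branch. This contradicts (B.1).

Hence $\mathbb E\|f-g\|^2\ge\frac{\varepsilon^2}8\mathbb E\|x\|^2$. By the second part of (B.1), $\operatorname{err}(f,g)\ge\varepsilon^2/800$. ∎

### B.2 Proof of Lemma 3.4

(i) Rational parameters and polynomial gates with rational coefficients give separability.

We use the following form of Warren's bound [Anthony and Bartlett, 1999, Theorem 8.3]. Given $s\ge v$ polynomials of degree at most $r$ in $v$ real variables, the tests of their positivity have at most $2(2esr/v)^v$ joint outcomes.

Fix $L$ inputs. There are at most $d^N\le e^{dN}$ assignments of neurons to gates. Affine halfspaces have VC dimension $d+1\le2d$. So, by Sauer's lemma, the number of activation patterns of one neuron on these inputs is at most

$$\binom{L+2d}{2d}\le\big[e(1+L/2d)\big]^{2d}.$$

Fix the assignment and all activation patterns. Each output coordinate is then a polynomial of degree at most three in the weights and in the values of the gates at the inputs. There are at most $3Nd+dL/4\le dL/2$ such variables, and we pad their number to $dL/2$. Warren's bound gives at most $2(12eQ)^{dL/2}$ outcomes.

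Using $2\le e^{dN}$, the total number of outcomes is at most

$$(12eQ)^{dL/2}\exp\!\big(dN\,[4+2\log(1+L/2d)]\big).$$

With $\ell=\log(e+N/d)\ge1$, we have $40N\ell\le L\le42N\ell$ and $1+L/2d\le21\ell e^\ell$. So the square bracket is at most $13\ell\le L/(2N)$. The total is at most $(12e^2Q)^{dL/2}\le(100Q)^{dL/2}$.

(ii) Since $W\le dL/2$, Sauer's lemma bounds the number of outcomes of $QdL$ tests by $(2eQ)^{dL/2}$. ∎

### B.3 Random routers have nearly uniform patterns

For hat features, let the *pattern* $T(u)$ be the set of the $k$ pairs $(j,l)$ such that $j\in S(u)$ and $G_ju$ lies in wedge $l$. For Gaussian features, put $T(u)=S(u)$ and $n=1$. Write

$$\Pi=\binom mk n^k,\qquad b=k\log(e^2m/k),\qquad\Delta=2e^{4b^2/d}.$$

Thus $\Pi$ is the number of possible patterns, and $b\ge k+\log\binom mk$.

> **Lemma B.1.** Suppose that $d\ge16b$. Let $u,u'\sim\omega$ be independent of each other and of the weights. Then $\mathbb P(T(u)=T(u'))\le\Delta/\Pi$.

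**Proof.** Condition on $u,u'$. Put $\rho=\langle u,u'\rangle$ and $\lambda=(1+|\rho|)/(1-|\rho|)\ge e^{2|\rho|}$.

The two score vectors $X,X'\in\mathbb R^m$ are $\rho$-correlated standard Gaussian vectors. Two-function Gaussian hypercontractivity [O'Donnell, 2014, Chapter 11] states that, for Borel sets $E,E'$,

$$\mathbb P(X\in E,\ X'\in E')\le\big[\mathbb P(X\in E)\,\mathbb P(X'\in E')\big]^{1/(1+|\rho|)}.$$

Each $k$-set is selected with probability $\binom mk^{-1}$. Summing over the $k$-sets,

$$\mathbb P(S(u)=S(u'))\le\binom mk^{-1+2|\rho|}\le\binom mk^{-1}\lambda^{\log\binom mk}.$$

For hat features, the density of $(G_ju,G_ju')$ is at most $\lambda$ times that of $\mathcal N(0,(1+|\rho|)I_4)$. Indeed, its covariance has largest eigenvalue $1+|\rho|$ and determinant $(1-\rho^2)^2$. So the two vectors share a wedge with probability at most $\lambda/n$. These events are independent over $j$ and independent of the router.

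In both cases, the conditional collision probability is therefore at most $\lambda^b/\Pi$. Finally, $(1+\rho)/2$ has law $\mathrm{Beta}(\beta,\beta)$ with $\beta=(d-1)/2$, so

$$\mathbb E\lambda^b\le2\,\frac{\Gamma(\beta+b)\Gamma(\beta-b)}{\Gamma(\beta)^2}\le2\exp\Big(\frac{b^2}{\beta-b-1}\Big)\le\Delta .$$

Here we used $(\log\Gamma)''(t)\le1/(t-1)$ for $t>1$, and $\beta-b-1\ge d/4$. ∎

From now on put $\theta=\eta/5$, and take $C$ large enough that $d\ge4b/\theta$. Then Lemma B.1 applies, and

$$\Delta\le2(e^2m/k)^{\theta k}. \tag{B.2}$$

Call $u$ *ordinary* if $\omega\{u':T(u')=T(u)\}\le100\Delta/\Pi$. By Markov's inequality, this fails with probability at most $0.01$ over the weights and $u$. Moreover, for any weights and every family $\mathcal S$ of patterns,

$$\omega\{u\text{ ordinary}:T(u)\in\mathcal S\}\le100\Delta\,|\mathcal S|/\Pi. \tag{B.3}$$

### B.4 Proof of Theorem 3.5(a)

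**The set $\mathcal X$.** Fix $u$. By (3.1), each active feature has the law of $R\sin(\alpha\tau)/\sin\alpha$. Here $R$ is the length of a planar standard Gaussian vector, and $\tau$ is independent and uniform on $[0,1]$. This variable lies between $R\tau$ and $R$. So its second moment is at most $2$, and it is below $t$ with probability at most $t\,\mathbb ER^{-1}\le2t$.

Put $a_0=\theta/200$. Let $\mathcal X$ consist of the ordinary $u$ such that

- $\|z(u)\|^2\le200k$, and
- at most $\theta k$ indices $t\in T(u)$ have $z_t(u)<a_0$.

Each of these three conditions fails with probability at most $0.01$ over the weights and $u$. Two further uses of Markov's inequality show that, with probability at least $0.93$, both $\omega(\mathcal X)\ge1/2$ and $\int\|z\|^2d\omega\le200k$. Fix such weights.

**Short lists.** Let $P$ be the orthogonal projection onto a subspace $U$ of dimension at most $L$. Set

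$$s=\theta/50,\qquad\kappa=sa_0/4,\qquad\delta=\theta\kappa^2 .$$

For $y\in\mathbb R^{mn}$ with $\|y\|^2\le2k$, define

$$\operatorname{List}(y)=\{t:P_{tt}>\delta\ \text{ or }\ (Py)_t>\kappa\}.$$

Since $\operatorname{tr}P\le L$ and $k\le L$, this set has at most $L/\delta+2k/\kappa^2\le3L/\delta$ elements.

Call a pattern $T$ *predictable* if there is a nonnegative integer vector $y$ supported in $T$ such that

- $\sum_ty_t\le k$ and $\|y\|^2\le2k$, and
- $\operatorname{List}(y)$ contains at least $(1-4\theta)k$ elements of $T\setminus\operatorname{supp}y$.

**Points near $U$ have predictable patterns.** Let $u\in\mathcal X$ and $z=z(u)$, and suppose that $\|z-Pz\|^2<\theta ka_0^2/4$. Then fewer than $\theta k$ coordinates of $z-Pz$ have modulus at least $a_0/2$. So

$$T_1=\{t\in T(u):(Pz)_t\ge a_0/2\}$$

has at least $(1-2\theta)k$ elements.

Round each $sz_t$ independently to an adjacent integer $y_t$, preserving its mean. Then $y$ is supported in $T(u)$, and always $\|y\|\le s\|z\|+\sqrt k\le\sqrt{2k}$. Also

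$$\mathbb E\sum_ty_t\le s\sqrt{200}\,k\le0.3\,\theta k .$$

Consider $t\in T_1$ with $P_{tt}\le\delta$. The variable $(Py)_t$ has mean at least $2\kappa$. Its variance is at most $\frac14\sum_{t'}P_{tt'}^2=P_{tt}/4\le\delta/4$. By Chebyshev's inequality, $t\notin\operatorname{List}(y)$ with probability at most $\theta/4$. The other elements of $T_1$ are always listed.

By Markov's inequality, with probability at least $1-0.3-0.25>0$ we have $\sum_ty_t\le\theta k$ and at most $\theta k$ elements of $T_1$ are unlisted. Such a $y$ has support of size at most $\theta k$, so it shows that $T(u)$ is predictable.

**Few patterns are predictable.** Write a uniformly random pattern in uniformly random order as $t_1,\dots,t_k$. Fix two things:

- the values $y_{t_1},\dots,y_{t_k}$, subject to the constraints above, in at most $\binom{2k}k\le4^k$ ways;
- a set $J$ of at least $(1-4\theta)k$ positions at which these values vanish, in at most $2^k$ ways.

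Reveal the $t_i$ with $i\notin J$. This determines $y$, and hence its list. Now reveal the remaining $t_i$ one at a time. Each is uniform on at least $(m-k)n\ge mw/16$ values, so it is listed with conditional probability at most $48L/(\delta mw)$. The fraction of predictable patterns is therefore at most

$$8^k\Big(\frac{48L}{\delta mw}\Big)^{(1-4\theta)k}\le\Big[\frac{384L}{\delta mw}\Big(\frac mk\Big)^{4\theta}\Big]^k .$$

The first bound is trivial if its base exceeds one, and the second uses $L\ge kw$.

Combining this with (B.2) and (B.3) proves the claim, with $a^2=\theta a_0^2/800$. ∎

### B.5 Proof of Theorem 3.5(b)

We use two standard estimates.

- An $r\times d$ standard Gaussian matrix has operator norm above $\sqrt r+\sqrt d+t$ with probability at most $e^{-t^2/2}$ [Davidson and Szarek, 2001].
- A 1-Lipschitz function on $\mathbb S^{d-1}$ exceeds its median by more than $t$ on a set of measure at most $e^{-(d-2)t^2/2}$ [Milman and Schechtman, 1986].

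**The set $\mathcal X$.** For fixed $u$, the variable $\|\sigma(B_ju)\|^2$ has mean $w/2$ and variance $5w/4$. It is therefore below $w/4$ with probability at most $20/w$. Since $w\ge d/k\ge C$, we may assume that $20/w\le\theta/100$.

Let $\mathcal X$ consist of the ordinary $u$ such that

- $\sum_{j\in S(u)}\|B_ju\|^2\le100kw$, and
- at most $\theta k$ active experts have $\|\sigma(B_ju)\|^2<w/4$.

As before, with probability at least $0.93$ we have $\omega(\mathcal X)\ge1/2$ and $\int\|z\|^2d\omega\le100kw$.

There are at most $e^b$ sets $J$ of at most $k$ experts. So, except with probability $e^{b-2d}\le0.01$, every stacked matrix $(B_j)_{j\in J}$ has norm at most $4\sqrt{kw}$. Fix weights with all these properties.

**Heavy and light experts.** Let $P$ project orthogonally onto a subspace $U$ of dimension at most $L$, and set $\delta=(\theta/800)^2$. Call expert $j$ *heavy* if its $w\times w$ diagonal block of $P$ has trace above $\delta d/k$, and *light* otherwise. There are at most $kL/(\delta d)$ heavy experts.

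For a set $J$ of at most $k$ light experts, put

$$y_J(u)=(\mathbf 1\{j\in J\}B_ju)_{j\le m}.$$

The map $u\mapsto\|Py_J(u)\|$ is $4\sqrt{kw}$-Lipschitz. Since $\int uu^{\mathsf T}d\omega=I/d$,

$$\int\|Py_J\|^2d\omega\le\frac{16kw}d\cdot\delta d=16\delta kw .$$

Its median is thus at most $4\sqrt{2\delta kw}$. By concentration and a union bound,

$$\|Py_J(u)\|\le10\sqrt{\delta kw}\quad\text{for all such }J, \tag{B.4}$$

outside a set of measure at most $e^{b-\delta d/4}$. Taking $C$ large enough that $d\ge8b/\delta$, this measure is at most $e^{-b}\le(k/m)^k$.

**Many light experts force a large distance.** Let $u\in\mathcal X$ satisfy (B.4), and write $z=z(u)$. Suppose that the set $J$ of its light active experts has $|J|\ge2\theta k$. Then

$$\langle y_J,z\rangle=\sum_{j\in J}\|\sigma(B_ju)\|^2\ge\frac{\theta kw}4,\qquad|\langle Py_J,z\rangle|\le100\sqrt\delta\,kw=\frac{\theta kw}8 .$$

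Since $\|y_J\|\le10\sqrt{kw}$, we get

$$\|z-Pz\|\ge\frac{\langle y_J,z-Pz\rangle}{\|y_J\|}\ge\frac{\theta\sqrt{kw}}{80}.$$

So $z/\sqrt{100kw}$ is at distance at least $a=\theta/800$ from $U$.

**The remaining points.** Every other $u\in\mathcal X$ satisfying (B.4) has more than $(1-2\theta)k$ heavy active experts. Reveal a uniformly random $k$-set one element at a time, as in Appendix B.4. The fraction of $k$-sets with this property is at most

$$2^k\Big(\frac{2kL}{\delta md}\Big)^{(1-2\theta)k}\le\Big[\frac{4kL}{\delta md}\Big(\frac mk\Big)^{2\theta}\Big]^k,$$

where we used $L\ge kw\ge d$. Now apply (B.2) and (B.3), and add the exceptional measure $(k/m)^k\le(kL/md)^k$. This gives the stated $q$. ∎

### B.6 Proof of Corollary 3.6

Take $L=\lceil2W/d\rceil$, so that $kw\le L\le3W/d$. The class is $L$-limited by Lemma 3.4(ii). Take $\Phi$ and $q$ from Theorem 3.5(a). For small enough $c$, the assumed bound gives $p\le1/(8q)$ and $p\le(m/k)^k\le e^d$, so Theorem 3.3 applies. ∎
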